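\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\XX}{\mathcal X}
\newcommand{\PP}{\mathsf P}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Controllability of the Burgers equation by two Fourier modes: an explicit construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Shirikyan on the viscous Burgers equation on $(0,\pi)$ with Dirichlet boundary conditions, driven by a given force of class $L^1_tL^2_x$ and a control in the span of $\sin x$ and $\sin2x$. The theorem says that, in any prescribed time, a smooth control brings any $L^2$ initial state arbitrarily close to any $L^2$ target. A continuous finite-dimensional functional of the target can be matched exactly at the same time, provided that it has a continuous local right inverse passing through the target. We write down the control and an approximate trajectory explicitly, by means of a telescoping sum of trigonometric polynomials. One energy estimate and the Brouwer theorem complete the proof.
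\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}
\label{s0}
Agrachev and Sarychev~\cite{AS05,AS06} discovered that a force acting on a few Fourier modes suffices to control the 2D Navier--Stokes system approximately, and to control its finite-dimensional projections exactly. Shirikyan~\cite{Shi07b,Shi18} worked out their method for the Burgers equation
\begin{equation}\label{0.1}
\p_tu-\nu\p_x^2u+u\,\p_xu=h(t,x)+\eta(t,x),\qquad u(t,0)=u(t,\pi)=0.
\end{equation}
Here $x\in(0,\pi)$, $\nu>0$, the force $h\in L^1_{\rm loc}(\R_+,L^2)$ is given, and the control~$\eta$ takes values in $E=\operatorname{span}\{\sin x,\sin2x\}$. His main theorem~\cite[Theorem~3.3]{Shi18} concerns a target $\hat u\in L^2$ and a continuous mapping $F:L^2\to\R^N$ with a continuous local right inverse that sends $F(\hat u)$ to~$\hat u$. It asserts that, for any initial state in~$L^2$ and any $T>0$, a smooth control makes $u(T)$ as close to~$\hat u$ as we wish, with $F(u(T))=F(\hat u)$. The proof enlarges the control space one mode at a time, using extension and convexification principles and continuity in a relaxation norm. It then repeats the construction with parameters, so that the Brouwer theorem can be applied.

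Two simpler methods have been developed for other equations. Glatt-Holtz, Herzog, and Mattingly~\cite{GHM18} and Nersesyan~\cite{Ner21a} replace convexification by short-time limits with large controls. They still need an induction over a chain of subspaces and a separate argument to reach the target at a prescribed time. For exact control of projections, continuity in parameters is carried through the induction in~\cite{GHM18}. The second method, which is the closest to ours, is Nersesyan's linear test~\cite{Ner21b}, based on Coron's return method~\cite{Cor96}. One linearises the inviscid equation around a large trajectory that starts and ends at zero. Controllability of the linearisation is proved by duality and saturation, for a trajectory built from an ``observable'' family of functions (for instance, functions with dense sets of jumps). An abstract theorem on approximate right inverses then gives a control that is affine in the data. Mondal~\cite{Mon25} applies this test to dispersive equations with the Burgers nonlinearity. In both papers, the control space is larger than the one required by the Agrachev--Sarychev method.

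We prove Shirikyan's theorem in full with a control given by a formula; see~\eqref{2.8}. The form of the approximate trajectory, a large returning flow plus a bounded correction, is taken from~\cite{Cor96,Ner21b}. The simplification comes from choosing the flow proportional to the single mode $\sin x$. After a change of time, the linearised equation is then autonomous, and a telescoping sum solves it with prescribed endpoints and an arbitrarily small residual. The sum expresses the state through the derivatives of one scalar function, a device known in control theory as flatness~\cite{FLMR95,LMR00}; we have not found it used for the present problem. Thus, we need no iteration of control spaces, no observable families, no duality or right-inverse theorem, and no solvability theory for the linearised equation. Continuity of the control in the data can be read off the formula. The concluding application of the Brouwer theorem is not new: it is the argument of~\cite[Section~3.2]{Shi18} (see also~\cite{Shi07a}), which we give in full. Our construction relies on the fact that one operator generates all the modes from $\sin x$, and we make no claim about the other equations mentioned above.

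\smallskip
Section~\ref{s1} contains the energy estimate. The control is constructed in Section~\ref{s2}, and the main theorem is stated and proved in Section~\ref{s3}. For completeness, the appendix recalls why solutions of the Cauchy problem exist.

\subsection*{Notation}
All function spaces in~$x$ are real and refer to the interval $(0,\pi)$. We put $J_T=[0,T]$.

\smallskip\noindent
$\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and scalar product of~$L^2$, and $\|\cdot\|_\infty$ is the norm of~$L^\infty$.

\smallskip\noindent
$H_0^1$ is the usual Sobolev space, with dual~$H^{-1}$. Its elements satisfy
\begin{equation}\label{0.2}
\|v\|_\infty\le\sqrt\pi\,\|\p_xv\|,\qquad \|v\|_\infty^2\le2\,\|v\|\,\|\p_xv\|.
\end{equation}

\noindent
$\XX(J)=C(J,L^2)\cap L^2(J,H_0^1)$ for a compact interval~$J$. The norm in this space is $\max_{t\in J}\|u(t)\|+\|\p_xu\|_{L^2(J,L^2)}$.

\smallskip\noindent
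$E_n$ is the span of $\sin x,\dots,\sin nx$, so that $E=E_2$, and $\PP_n$ is the orthogonal projection of~$L^2$ onto~$E_n$.

\section{Cauchy problem}
\label{s1}
\subsection{Well-posedness}
Consider the equation
\begin{equation}\label{1.1}
\p_tu-\nu\p_x^2u+u\,\p_xu=f(t,x),
\end{equation}
with $\nu>0$ fixed from now on. A solution on~$J$ is a function $u\in\XX(J)$ satisfying~\eqref{1.1} in the sense of distributions. The boundary condition is part of the definition of~$\XX(J)$. The following classical fact is needed to pose the control problem.

\begin{theorem}\label{t1.1}
Given $T>0$, $u_0\in L^2$, and $f\in L^1(J_T,L^2)$, Eq.~\eqref{1.1} has exactly one solution on~$J_T$ with $u(0)=u_0$.
\end{theorem}

Uniqueness follows from Proposition~\ref{p1.2} below, and existence is proved in the appendix. We write $\RR_t(u_0,f)$ for the value of the solution at time~$t$.

\subsection{Continuity of the resolving operator}

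\begin{proposition}\label{p1.2}
Let $u$ and~$U$ be solutions of~\eqref{1.1} on $J=[a,b]$ with right-hand sides $f,g\in L^1(J,L^2)$, respectively. Then
\begin{equation}\label{1.2}
\max_{t\in J}\|u(t)-U(t)\|\le\exp\Bigl(\int_J\gamma\,dt\Bigr)
\Bigl(\|u(a)-U(a)\|+\int_J\|f-g\|\,dt\Bigr),
\end{equation}
where $\gamma(t)=\min\bigl\{\tfrac12\|\p_xU(t)\|_\infty,\ \nu^{-1}\|\p_xU(t)\|^2\bigr\}$.
\end{proposition}

\begin{proof}
For $w=u-U$, we have
$$
\p_tw-\nu\p_x^2w+w\,\p_xw+\p_x(Uw)=f-g.
$$
By~\eqref{0.2}, the products $w^2$ and~$Uw$ lie in $L^2(J,L^2)$, so that $\p_tw\in L^2(J,H^{-1})+L^1(J,L^2)$. Pairing the equation with~$\PP_nw$, integrating in time, and letting $n\to\infty$, we see that $\|w\|^2$ is absolutely continuous and
$$
\frac12\frac{d}{dt}\|w\|^2+\nu\|\p_xw\|^2=-\frac12(\p_xU,w^2)+(f-g,w).
$$
The first term on the right is at most $\frac12\|\p_xU\|_\infty\|w\|^2$. By~\eqref{0.2}, it is also at most
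$$
\tfrac{\sqrt\pi}{2}\,\|\p_xU\|\,\|w\|\,\|\p_xw\|\le\nu\|\p_xw\|^2+\nu^{-1}\|\p_xU\|^2\|w\|^2.
$$
Hence, for any $\kappa>0$, the function $z=(\|w\|^2+\kappa)^{1/2}$ satisfies $\dot z\le\gamma z+\|f-g\|$. The Gronwall inequality and the limit $\kappa\to0$ give~\eqref{1.2}.
\end{proof}

The second expression in the definition of~$\gamma$ is integrable for every $U\in\XX(J)$. Keeping~$U$ fixed and varying~$u$, we conclude that
\begin{equation}\label{1.3}
(t,u_0,f)\mapsto\RR_t(u_0,f)\ \text{ is continuous from }J_T\times L^2\times L^1(J_T,L^2)\text{ to }L^2.
\end{equation}
The first expression will be used for a function~$U$ that is large on a short interval.

\section{Approximate controllability}
\label{s2}
\subsection{Statement of the result and scheme of the proof}
We prove approximate controllability directly in its uniform version, which is Theorem~3.5 of~\cite{Shi18} and contains Theorem~2.1 of that paper.

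\begin{theorem}\label{t2.1}
Let $T>0$, $h\in L^1(J_T,L^2)$, and $\e>0$, and let $\KK\subset L^2$ be compact. Then there is a continuous mapping $\varPsi:\KK\times\KK\to L^2(J_T,E)$, with values in $C^\infty(J_T,E)$, such that
\begin{equation}\label{2.1}
\sup_{u_0,\hat u\in\KK}\bigl\|\RR_T\bigl(u_0,h+\varPsi(u_0,\hat u)\bigr)-\hat u\bigr\|<\e.
\end{equation}
\end{theorem}

We apply no control until a time~$\tau$ close to~$T$. On $[\tau,T]$, we make the solution follow the function
\begin{equation}\label{2.2}
U(t)=\dot s(t)\sin x+V(s(t)),
\end{equation}
where $s(t)$ increases smoothly from~$0$ to~$1$, and $V:[0,1]\to E_n$ is a smooth curve. Dots and primes denote derivatives in~$t$ and~$s$, respectively. In terms of the operator
$$
Lv=-\p_x(v\sin x),
$$
we have $U\p_xU=\frac12\dot s^2\sin2x-\dot s\,LV+V\p_xV$, and therefore
\begin{equation}\label{2.3}
\begin{aligned}
\p_tU-\nu\p_x^2U+U\p_xU
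={}&\bigl[(\ddot s+\nu\dot s)\sin x+\tfrac12\dot s^2\sin2x\bigr]\\
&+\dot s\,\bigl[V'-LV\bigr]+\bigl[V\p_xV-\nu\p_x^2V\bigr].
\end{aligned}
\end{equation}
The first bracket belongs to~$E$, so the control can supply it. The third has a bound independent of the choice of~$s(t)$, so its integral over a short interval is small. It remains to find a curve~$V$ with given endpoints for which the second bracket nearly belongs to~$E$. We do this in Section~\ref{s2.2} and collect the errors in Section~\ref{s2.3}.

\subsection{A telescoping sum}
\label{s2.2}

\begin{lemma}\label{l2.2}
For any integer $n\ge1$ and any $R,\sigma>0$, there is a linear mapping $(p,q)\mapsto(V,\beta)$ from $E_n\times E_n$ to $C^\infty([0,1],E_n)\times C^\infty([0,1],\R)$ such that $V(0)=p$, $V(1)=q$, and
\begin{equation}\label{2.4}
\int_0^1\|V'-LV-\beta\sin x\|\,ds\le\sigma\quad\text{for }\|p\|,\|q\|\le R.
\end{equation}
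\end{lemma}

\begin{proof}
Put $\varphi_j=L^j\sin x$. Since
$$
L\sin kx=\tfrac{k-1}{2}\sin(k-1)x-\tfrac{k+1}{2}\sin(k+1)x,
$$
the function~$\varphi_j$ is a sine polynomial of degree exactly $j+1$. Thus, $\varphi_0,\dots,\varphi_{n-1}$ is a basis of~$E_n$. For a smooth function $\theta:[0,1]\to\R$, define
$$
V=\theta^{(n-1)}\varphi_0+\theta^{(n-2)}\varphi_1+\dots+\theta\,\varphi_{n-1},\qquad\beta=\theta^{(n)}.
$$
As $L\varphi_j=\varphi_{j+1}$, all the terms of $V'-LV$ cancel except the first and the last, and we obtain
\begin{equation}\label{2.5}
V'-LV-\beta\sin x=-\theta\,\varphi_n.
\end{equation}

The conditions $V(0)=p$ and $V(1)=q$ say that the values of $\theta^{(n-1)},\dots,\theta$ at~$0$ and~$1$ are the coordinates of~$p$ and~$q$ in our basis. Let~$Q$ be the Hermite interpolation polynomial, of degree less than~$2n$, with these data. It is linear in~$(p,q)$, so there is $M>0$ such that $|Q|\le M$ on $[0,1]$ whenever $\|p\|,\|q\|\le R$. Fix a smooth function $\chi\ge0$ that equals~$1$ near both endpoints and satisfies $M\|\varphi_n\|\int_0^1\chi\,ds\le\sigma$. Then $\theta=\chi Q$ has the required derivatives at the endpoints, and~\eqref{2.4} follows from~\eqref{2.5}.
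\end{proof}

\subsection{Proof of Theorem~\ref{t2.1}}
\label{s2.3}
{\it Step 1: Choice of parameters.} Put $\sigma=\min\{1,\e/10\}$. The set
$$
\KK_1=\{\RR_t(u_0,h):t\in J_T,\ u_0\in\KK\}
$$
contains~$\KK$ and is compact by~\eqref{1.3}. We can therefore find $R>0$ and $n\ge1$ such that
\begin{equation}\label{2.6}
\|v\|\le R,\qquad\|v-\PP_nv\|\le\sigma\quad\text{for }v\in\KK_1.
\end{equation}
Apply Lemma~\ref{l2.2} with these $n$, $R$, and~$\sigma$. Since~$V$ is linear in~$(p,q)$ and~$E_n$ is finite-dimensional, there is $C>0$ such that
$$
\|\p_xV\|_\infty+\|V\p_xV-\nu\p_x^2V\|\le C\quad\text{on $[0,1]$, for }\|p\|,\|q\|\le R.
$$
Next, take $\tau\in(0,T)$ so close to~$T$ that
\begin{equation}\label{2.7}
C(T-\tau)+\int_\tau^T\|h\|\,dt\le\sigma.
\end{equation}
Finally, fix a non-decreasing function $s\in C^\infty(J_T,\R)$ equal to~$0$ on $[0,\tau]$ and to~$1$ near~$T$. None of these choices depends on the pair $(u_0,\hat u)$.

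\medskip
{\it Step 2: The control.} Given $u_0,\hat u\in\KK$, let $(V,\beta)$ correspond to
$$
p=\PP_n\RR_\tau(u_0,h),\qquad q=\PP_n\hat u.
$$
Both vectors have norm at most~$R$. We define $\varPsi(u_0,\hat u)$ to be the function
\begin{equation}\label{2.8}
\eta=\bigl(\ddot s+\nu\dot s+\dot s\,\beta(s)\bigr)\sin x+\tfrac12\dot s^2\sin2x,
\end{equation}
which belongs to $C^\infty(J_T,E)$. It is affine in $(p,q)\in E_n\times E_n$, and $(p,q)$ is continuous in $(u_0,\hat u)$ by~\eqref{1.3}. Hence~$\varPsi$ is continuous.

\medskip
{\it Step 3: The error.} We compare $u(t)=\RR_t(u_0,h+\eta)$ with the function~\eqref{2.2} on $[\tau,T]$. Note that $U(\tau)=p$ and $U(T)=q$. Since $\eta=0$ on $[0,\tau]$, we have $u(\tau)=\RR_\tau(u_0,h)$, and~\eqref{2.6} gives $\|u(\tau)-U(\tau)\|\le\sigma$. By~\eqref{2.3}, $U$ solves Eq.~\eqref{1.1} with the right-hand side $\eta+\rho$, where
$$
\rho=\dot s\,\bigl(V'-LV-\beta\sin x\bigr)+V\p_xV-\nu\p_x^2V,
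$$
and $V$, $V'$, $\beta$ are evaluated at~$s(t)$. Using $\dot s\ge0$, the substitution $s=s(t)$, and inequalities~\eqref{2.4} and~\eqref{2.7}, we get
$$
\int_\tau^T\|h-\rho\|\,dt\le2\sigma,\qquad
\int_\tau^T\tfrac12\|\p_xU\|_\infty\,dt\le\tfrac12\bigl(1+C(T-\tau)\bigr)\le1.
$$
Proposition~\ref{p1.2} now yields $\|u(T)-q\|\le3e\sigma$. As $\|q-\hat u\|\le\sigma$, the supremum in~\eqref{2.1} is at most $(3e+1)\sigma<10\sigma\le\e$. \qed

\begin{remark}
The control~\eqref{2.8} vanishes outside $[\tau,T]$, an interval that can be taken arbitrarily short. Its $\sin2x$ coefficient is non-negative and is the same for all $u_0,\hat u\in\KK$.
\end{remark}

\section{Exact controllability of finite-dimensional functionals}
\label{s3}
\subsection{Main result}
The following definition and theorem are those of~\cite[Section~3.1]{Shi18}.

\begin{definition}\label{d3.1}
A point $\hat u\in L^2$ is {\it regular\/} for a continuous mapping $F:L^2\to\R^N$ if, on some closed ball $B\subset\R^N$ of positive radius with centre $\hat y=F(\hat u)$, one can define a continuous mapping $G:B\to L^2$ with $G(\hat y)=\hat u$ and $F(G(y))=y$ for all $y\in B$.
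\end{definition}

\begin{theorem}\label{t3.2}
Let $\nu>0$, $T>0$, $h\in L^1(J_T,L^2)$, and $E=\operatorname{span}\{\sin x,\sin2x\}$. Let $F:L^2\to\R^N$ be continuous, and let $\hat u\in L^2$ be regular for~$F$. Then, for any $u_0\in L^2$ and $\e>0$, there is a control $\eta\in C^\infty(J_T,E)$ for which
\begin{equation}\label{3.1}
\|\RR_T(u_0,h+\eta)-\hat u\|<\e,\qquad F\bigl(\RR_T(u_0,h+\eta)\bigr)=F(\hat u).
\end{equation}
\end{theorem}

\subsection{Reduction to Theorem~\ref{t2.1}}

\begin{proof}[Proof of Theorem~\ref{t3.2}]
Take $B$ and~$G$ from Definition~\ref{d3.1}, and decrease the radius $r>0$ of~$B$ until $\|G(y)-\hat u\|\le\e/2$ on~$B$. The set $\KK=G(B)\cup\{u_0\}$ is compact. Consequently, there is $\delta\in(0,\e/2)$ such that
\begin{equation}\label{3.2}
|F(v)-F(w)|\le r\quad\text{for }v\in L^2,\ w\in\KK,\ \|v-w\|\le\delta.
\end{equation}
Indeed, otherwise we could find two sequences $v_k$ and~$w_k$ converging to the same point of~$\KK$ with $|F(v_k)-F(w_k)|>r$, contrary to the continuity of~$F$.

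Let $\varPsi$ be given by Theorem~\ref{t2.1} for the set~$\KK$ and the accuracy~$\delta$, and put
$$
S(y)=\RR_T\bigl(u_0,h+\varPsi(u_0,G(y))\bigr),\qquad y\in B.
$$
The mapping $S:B\to L^2$ is continuous by~\eqref{1.3}, and $\|S(y)-G(y)\|<\delta$. Since $F(G(y))=y$, inequality~\eqref{3.2} gives $|y-F(S(y))|\le r$. Thus,
$$
y\mapsto\hat y+y-F(S(y))
$$
is a continuous mapping of~$B$ into itself. By the Brouwer theorem, it has a fixed point~$y_*$. For this point, $F(S(y_*))=\hat y$ and $\|S(y_*)-\hat u\|<\delta+\e/2<\e$. Hence~\eqref{3.1} holds with $\eta=\varPsi(u_0,G(y_*))$.
\end{proof}

\section{Appendix: existence of solutions}
\label{s4}
We recall the usual contraction argument for the existence part of Theorem~\ref{t1.1}. Let $J=[a,b]\subset J_T$. By the standard theory of the heat equation, for $v_0\in L^2$, $g_1\in L^1(J,L^2)$, and $g_2\in L^2(J,L^2)$, the problem
$$
\p_tv-\nu\p_x^2v=g_1+\p_xg_2,\qquad v(a)=v_0
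$$
has a unique solution $v\in\XX(J)$, and
$$
\|v\|_{\XX(J)}\le C_\nu\bigl(\|v_0\|+\|g_1\|_{L^1(J,L^2)}+\|g_2\|_{L^2(J,L^2)}\bigr),
$$
where $C_\nu$ depends only on~$\nu$. Moreover, the second inequality in~\eqref{0.2} implies that
$$
\|u_1u_2\|_{L^2(J,L^2)}\le\sqrt2\,(b-a)^{1/4}\|u_1\|_{\XX(J)}\|u_2\|_{\XX(J)}.
$$
Put $M=\|u_0\|+\|f\|_{L^1(J_T,L^2)}$, suppose that $\|v_0\|\le M$, and consider the mapping $u\mapsto v$ defined by $g_1=f$ and $g_2=-u^2/2$. By the two estimates above, it is a contraction of the closed ball of radius $3C_\nu M$ about zero in~$\XX(J)$, provided that $b-a$ does not exceed a positive number depending only on~$\nu$ and~$M$. Its fixed point solves~\eqref{1.1} on~$J$. Proposition~\ref{p1.2} with $U=0$ shows that a solution starting from~$u_0$ satisfies $\|u(t)\|\le M$ as long as it exists. Finitely many steps of the same length therefore give a solution on~$J_T$.

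\end{document}
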